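\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{A1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rmd}{\mathrm{d}}

\title{BR-SNIS: A Short Proof of the Bias, Variance\\ and High-Probability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized importance sampling estimates expectations under a distribution whose normalizing constant is unknown, at the price of a bias. The BR-SNIS estimator of Cardoso, Samsonov, Thin, Moulines and Olsson reduces this bias by recycling the candidates of an iterated sampling importance resampling chain. We give a short, self-contained proof of their bias, mean-squared error, covariance and high-probability bounds, under the same assumption and with smaller constants. The bias bound needs no analysis of ratios, because the recycled estimator has the same mean as the test function evaluated at the resampled state. One pathwise inequality and a martingale argument then give the other bounds.
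\end{abstract}

\section{Introduction}

\paragraph{Background and previous work:}
Importance sampling corrects draws from a \emph{proposal} distribution $\lambda$ by weights, so as to integrate against a \emph{target} $\pi$. Let $\pi(\rmd x)=w(x)\lambda(\rmd x)/\lambda(w)$ on a measurable space $(\mathbb{X},\mathcal{X})$, where $w>0$ and $\lambda(w)=\int w\,\rmd\lambda<\infty$. When $\lambda(w)$ is unknown, $\pi(f)$ is estimated by the \emph{self-normalized} average
\[
\Pi_Nf(X^{1:N})=\sum_{i=1}^N w(X^i)f(X^i)\Big/\sum_{i=1}^N w(X^i).
\]
For independent draws from $\lambda$ and $\|f\|_\infty\le1$, its bias is at most $12\chi/N$ and its mean-squared error (MSE) is at most $4\chi/N$, where $\chi=\lambda(w^2)/\lambda(w)^2$ \cite[Theorem~2.1]{agapiou}.

\emph{Iterated sampling importance resampling} (i-SIR) \cite{tjelmeland,adh} builds a Markov chain from the same ingredients. Given the \emph{state} $Y_{k-1}$, it
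\begin{enumerate}[label=(\alph*),nosep]
\item forms a \emph{candidate pool} $X_k^{1:N}$ from $X_k^1=Y_{k-1}$ and fresh independent draws $X_k^2,\dots,X_k^N$ from $\lambda$;
\item sets $Y_k=X_k^i$ with probability proportional to $w(X_k^i)$.
\end{enumerate}
The BR-SNIS estimator of Cardoso et al.\ \cite{brsnis} averages $\Pi_Nf(X_k^{1:N})$ over the iterations that follow a burn-in. Their main result \cite[Theorem~3]{brsnis} shows that, for bounded weights, the $k$th term has bias $O(\kappa_N^{k-1}/N)$, where $\kappa_N<1$ bounds the mixing rate of the chain. It also bounds the MSE and the covariances of these terms. A companion result \cite[Theorem~4]{brsnis} gives bias, MSE and high-probability bounds for the average. The proofs use a Gibbs sampler on an extended space, a second-order expansion of ratio statistics, Orlicz-norm bounds for ratios, and a concentration inequality for Markov chains \cite{paulin}.

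\paragraph{This paper:}
We prove both theorems without these four tools. First, step (b) says that $\Pi_Nf(X_k^{1:N})$ is a conditional expectation of $f(Y_k)$. Its bias is therefore that of the chain, which is at most $2\kappa_N^k$. Since $\kappa_N=O(1/N)$, this is already the required bound: the factor $1/N$, obtained in \cite{brsnis} by expanding a ratio, is one more step of mixing. Second, clearing the denominator of $\Pi_Nf$ bounds the error by a constant and two centered i.i.d.\ sums, none of which depends on the past. Everything else is deduced from these two facts, with no further reference to the algorithm.

In summary, we
\begin{itemize}[nosep]
\item[--] derive each of the three bounds of \cite[Theorem~3]{brsnis} in one line from two elementary lemmas;
\item[--] derive \cite[Theorem~4]{brsnis} from the same lemmas, and lower the constant of its high-probability bound from $664$ to $32$.
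\end{itemize}

\section{Main results}

\subsection{Statements}

Throughout, $N\ge2$, and $n=N-1$ is the number of fresh draws per iteration. The law of $Y_0$ is arbitrary. In \cite{brsnis} the chain also has an initial pool, which is never used, and the state is put at a random position of the pool, which affects neither $\Pi_Nf$ nor the law of the next state. We keep the only assumption made there.

\begin{assumption}
The weights are bounded: $\omega=\sup_x w(x)/\lambda(w)<\infty$.
\end{assumption}

Note that $\omega\ge1$. For a measurable function $f$, define
\[
\Delta_k=\Pi_Nf(X_k^{1:N})-\pi(f),\qquad
\kappa_N=\frac{2\omega-1}{2\omega-1+n},\qquad
\sigma_N=2\sqrt{\frac{\chi}{n}}+\frac{2\omega}{n}.
\]
We will use repeatedly that
\begin{equation}\label{eq:geom}
2\kappa_N\le\sum_{\ell\ge1}2\kappa_N^\ell=\frac{4\omega-2}{n}\le\frac{4\omega}{n}.
\end{equation}

\begin{theorem}\label{thm:one}
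Assume \textbf{A1} and $\|f\|_\infty\le1$. For all $k,\ell\ge1$,
\begin{enumerate}[label=(\roman*),nosep]
\item $|\E[\Delta_k]|\le2\kappa_N^k\le4\omega\,n^{-1}\kappa_N^{k-1}$,
\item $\E[\Delta_k^2]\le\sigma_N^2$,
\item $|\E[\Delta_k\Delta_{k+\ell}]|\le2\kappa_N^\ell\,\sigma_N$.
\end{enumerate}
\end{theorem}

For $0\le k_0<k$, the BR-SNIS estimator with burn-in $k_0$ is
\[
\Pi_{(k_0,k),N}(f)=\frac1m\sum_{j=k_0+1}^k\Pi_Nf(X_j^{1:N}),\qquad m=k-k_0.
\]
It costs $M=nk$ draws from $\lambda$, of which a fraction $\upsilon=m/k$ comes after the burn-in. Thus $\upsilon M=mn$.

\begin{theorem}\label{thm:two}
Assume \textbf{A1} and $\|f\|_\infty\le1$. For all $0\le k_0<k$,
\begin{enumerate}[label=(\roman*),nosep]
\item $|\E[\Pi_{(k_0,k),N}(f)]-\pi(f)|\le4\omega\,(\upsilon M)^{-1}\kappa_N^{k_0}$,
\item $\E[\{\Pi_{(k_0,k),N}(f)-\pi(f)\}^2]\le(\upsilon M)^{-1}\{4\chi+24\omega\sqrt{\chi/n}+20\omega^2/n\}$,
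\item for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\Pi_{(k_0,k),N}(f)-\pi(f)|\le32\,\omega\,(\upsilon M)^{-1/2}\{\log(4/\delta)\}^{1/2}.
\]
\end{enumerate}
\end{theorem}

Each of these six bounds is at most the corresponding bound of \cite[Theorems~3 and~4]{brsnis}. Appendix~\ref{app:constants} recalls the original constants and checks this.

\subsection{Elements of proofs}

Rescaling $w$ changes nothing, so we take $\lambda(w)=1$. Then $\pi(\rmd x)=w(x)\lambda(\rmd x)$, $w\le\omega$ and $\lambda(w^2)=\chi$. Let $\F_k$ be the $\sigma$-field generated by the states and pools up to iteration $k$. We assume \textbf{A1} and $\|f\|_\infty\le1$ from now on.

\paragraph{Mixing and bias:}
The first lemma transfers the known mixing bound for i-SIR \cite{alv,ldm} to the recycled estimator. We include the proof of the mixing bound, following \cite[Section~4]{alv}.

\begin{lemma}\label{lem:mix}
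For all $k\ge0$ and $\ell\ge1$, $\;|\E[\Delta_{k+\ell}\mid\F_k]|\le2\kappa_N^\ell$ almost surely.
\end{lemma}

\begin{proof}
The chain $(Y_k)$ either keeps its state or selects one of $n$ exchangeable fresh draws. Its kernel is therefore
\[
P(y,\rmd x)=r(y)\,\delta_y(\rmd x)+p(y,x)\,\pi(\rmd x),\qquad
p(y,x)=\E\Big[\frac{n}{w(y)+w(x)+S}\Big],
\]
where $S$ is the total weight of $n-1$ independent draws from $\lambda$, and $r(y)=1-\int p(y,x)\pi(\rmd x)\ge0$. Since $p$ is symmetric, $\pi P=\pi$. By Jensen's inequality, $p\ge n/(2\omega+n-1)=1-\kappa_N$, so $P(y,\cdot)-(1-\kappa_N)\pi$ is a nonnegative measure of mass $\kappa_N$. Hence, if $g$ is bounded and $\pi(g)=0$, then $\|Pg\|_\infty\le\kappa_N\|g\|_\infty$ and $\pi(Pg)=0$. For $g=f-\pi(f)$, iteration gives $\|P^\ell g\|_\infty\le2\kappa_N^\ell$.

By step (b), $\Delta_j=\E[g(Y_j)\mid\F_{j-1},X_j^{1:N}]$. The tower property now yields
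\[
\E[\Delta_{k+\ell}\mid\F_k]=\E[g(Y_{k+\ell})\mid\F_k]=P^\ell g(Y_k).\qedhere
\]
\end{proof}

\paragraph{Fluctuations within a pool:}
Define
\[
A_k=\sum_{i=2}^N\{w(X_k^i)f(X_k^i)-\pi(f)\},\qquad
B_k=\sum_{i=2}^N\{w(X_k^i)-1\}.
\]
Both sums are independent of $\F_{k-1}$. Each consists of $n$ centered i.i.d.\ terms, which have variance at most $\chi$ and take values in an interval of length $2\omega$.

\begin{lemma}\label{lem:path}
For all $k\ge1$, $\;n|\Delta_k|\le|A_k|+|B_k|+2\omega$.
\end{lemma}

\begin{proof}
Let $R=\Pi_Nf(X_k^{1:N})$. The identity $\sum_{i=1}^Nw(X_k^i)\{f(X_k^i)-R\}=0$ rearranges to
\[
n\Delta_k=A_k-RB_k+w(Y_{k-1})\{f(Y_{k-1})-R\}.
\]
Now use $|R|\le1$, $|f|\le1$ and $w\le\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(i) Take expectations in Lemma~\ref{lem:mix}, conditioned at time $0$, and use \eqref{eq:geom}.

(ii) By Lemma~\ref{lem:path} and Minkowski's inequality, $n\,\E[\Delta_k^2]^{1/2}\le2\sqrt{n\chi}+2\omega=n\sigma_N$.

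(iii) By Lemma~\ref{lem:mix} and (ii), $|\E[\Delta_k\Delta_{k+\ell}]|=\big|\E\big[\Delta_k\,\E[\Delta_{k+\ell}\mid\F_k]\big]\big|\le2\kappa_N^\ell\,\E|\Delta_k|\le2\kappa_N^\ell\sigma_N$.
\end{proof}

Parts (i) and (ii) of Theorem~\ref{thm:two} follow by summation. For (iii), Lemma~\ref{lem:mix} shows that a telescoping correction of size $O(\omega/n)$ turns the errors $\Delta_j$ into martingale differences. This correction only enlarges the constant term in Lemma~\ref{lem:path}, so the differences are sub-Gaussian at scale $\omega/\sqrt n$. The full proof is in Appendix~\ref{app:two}.

\subsection{Related works}

The results reproved here are due to \cite{brsnis}, and we know of no other proof of them. The minorization in Lemma~\ref{lem:mix}, and the observation that $\kappa_N=O(1/N)$, are due to \cite{alv,ldm}. The symmetric form of the kernel also appears in \cite{bdr}, where the exact convergence rate of i-SIR is computed. Viewing a recycled estimator as a conditional expectation is the usual justification for recycling \cite{tjelmeland,dj}. Lemma~\ref{lem:path} is a variant of a standard device, which uses the boundedness of a self-normalized average to remove its random denominator; see the MSE bounds in \cite{agapiou,brsnis}. The martingale correction goes back to Gordin \cite{gordin}. It gives a Hoeffding inequality for uniformly ergodic chains in \cite{go}, and a central limit theorem for recycled estimators in \cite{dj}. Our contribution is to show that these elementary ingredients suffice for all the bounds of \cite{brsnis}.

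The inequality of \cite{go} does not itself give Theorem~\ref{thm:two}(iii), since it uses only the range of the summands and so misses the factor $n^{-1/2}$. The proof in \cite[Appendix~A.7]{brsnis} splits the error into two sums and treats them by different concentration inequalities. For the first sum it conditions on the whole trajectory of states, although each summand is centered only given the preceding state. Its last step also imposes a lower bound on $N$ that is not in the statement. The proof below needs neither step and covers every $N\ge2$.

Bias and MSE bounds of the same type for particle smoothing are given in \cite{ppg}, and bias removal with unbounded weights is studied in \cite{djkw}. We do not treat those settings.

\section{Conclusion}

The guarantees for BR-SNIS rest on two inequalities. The conditional mean of the error decays at the mixing rate of i-SIR, which is of order $1/N$, and the error itself is dominated by sums over the fresh draws. Together they give the bias, MSE, covariance and high-probability bounds for every initial distribution and pool size. We have not tried to optimize the constants or the dependence on $\omega$.

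\begin{thebibliography}{99}

\bibitem{agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M. Stuart.
Importance sampling: intrinsic dimension and computational cost.
\emph{Statistical Science}, 32(3):405--431, 2017.

\bibitem{adh}
C.~Andrieu, A.~Doucet and R.~Holenstein.
Particle Markov chain Monte Carlo methods.
\emph{Journal of the Royal Statistical Society B}, 72:269--342, 2010.

\bibitem{alv}
C.~Andrieu, A.~Lee and M.~Vihola.
Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers.
\emph{Bernoulli}, 24(2):842--872, 2018. arXiv:1312.6432.

\bibitem{bdr}
F.~Bertholom, R.~Douc and F.~Roueff.
Theoretical comparison of independent-based samplers.
arXiv:2612.35556, 2026.

\bibitem{ppg}
G.~Cardoso, E.~Moulines and J.~Olsson.
Particle-based, rapid incremental smoother meets particle Gibbs.
arXiv:2209.10351, 2022.

\bibitem{brsnis}
G.~Cardoso, S.~Samsonov, A.~Thin, E.~Moulines and J.~Olsson.
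BR-SNIS: bias reduced self-normalized importance sampling.
\emph{Advances in Neural Information Processing Systems}, 35, 2022.
Our references are to the version arXiv:2207.06364.

\bibitem{djkw}
G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch and G.~Wang.
On importance sampling and independent Metropolis--Hastings with an unbounded weight function.
arXiv:2411.09514, 2024.

\bibitem{dj}
J.-F. Delmas and B.~Jourdain.
Does waste recycling really improve the multi-proposal Metropolis--Hastings algorithm? An analysis based on control variates.
\emph{Journal of Applied Probability}, 46:938--959, 2009.

\bibitem{go}
P.~W. Glynn and D.~Ormoneit.
Hoeffding's inequality for uniformly ergodic Markov chains.
\emph{Statistics \& Probability Letters}, 56(2):143--146, 2002.

\bibitem{gordin}
M.~I. Gordin.
The central limit theorem for stationary processes.
\emph{Doklady Akademii Nauk SSSR}, 188:739--741, 1969.

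\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{ldm}
F.~Lindsten, R.~Douc and E.~Moulines.
Uniform ergodicity of the particle Gibbs sampler.
\emph{Scandinavian Journal of Statistics}, 42(3):775--797, 2015.

\bibitem{paulin}
D.~Paulin.
Concentration inequalities for Markov chains by Marton couplings and spectral methods.
\emph{Electronic Journal of Probability}, 20, 2015.

\bibitem{tjelmeland}
H.~Tjelmeland.
Using all Metropolis--Hastings proposals to estimate mean values.
Technical report, Norwegian University of Science and Technology, 2004.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Sums over $j$ run from $k_0+1$ to $k$. The error of the estimator is $\bar\Delta=m^{-1}\sum_j\Delta_j$.

\begin{proof}[Proof of (i) and (ii)]
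By Theorem~\ref{thm:one} and \eqref{eq:geom},
\[
|\E[\bar\Delta]|\le\frac1m\sum_{\ell\ge1}2\kappa_N^{k_0+\ell}\le\frac{4\omega\,\kappa_N^{k_0}}{mn}.
\]
Expanding the square and using the same bounds,
\[
mn\,\E[\bar\Delta^2]\le n\sigma_N^2+2n\sigma_N\sum_{\ell\ge1}2\kappa_N^\ell
\le n\sigma_N^2+8\omega\sigma_N
=4\chi+24\omega\sqrt{\chi/n}+20\omega^2/n.\qedhere
\]
\end{proof}

For (iii) we use Hoeffding's lemma \cite{hoeffding}: a centered random variable $Z$ with values in an interval of length $2\omega$ satisfies $\E[e^{sZ}]\le e^{s^2\omega^2/2}$ for all real $s$.

\begin{proof}[Proof of (iii)]
Put
\[
H_j=\sum_{\ell\ge1}\E[\Delta_{j+\ell}\mid\F_j],\qquad D_j=n(\Delta_j+H_j-H_{j-1}).
\]
By Lemma~\ref{lem:mix} and \eqref{eq:geom}, the series converges in $L^\infty$ and $n|H_j|\le4\omega$. The variable $D_j$ is $\F_j$-measurable, and $\E[D_j\mid\F_{j-1}]=0$ by the tower property. Lemma~\ref{lem:path} and telescoping give
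\begin{equation}\label{eq:D}
|D_j|\le|A_j|+|B_j|+10\omega,\qquad mn|\bar\Delta|\le\Big|\sum_jD_j\Big|+8\omega.
\end{equation}

Let $t$ be real. Since $\cosh$ is even, convex, and increasing on $[0,\infty)$,
\[
\cosh(tD_j)\le\tfrac1{12}\cosh(12tA_j)+\tfrac1{12}\cosh(12tB_j)+\tfrac{10}{12}\cosh(12t\omega).
\]
By Hoeffding's lemma and $\cosh x\le e^{x^2/2}$, each of the three hyperbolic cosines on the right has conditional mean at most $u=\exp(72n\omega^2t^2)$ given $\F_{j-1}$. Also $\E[e^{-tD_j}\mid\F_{j-1}]\ge1$, by Jensen's inequality. As $e^x=2\cosh x-e^{-x}$, it follows that
\[
\E[e^{tD_j}\mid\F_{j-1}]\le2u-1\le u^2.
\]
Conditioning successively, we get $\E[\exp(t\sum_jD_j)]\le\exp(144\,mn\,\omega^2t^2)$. For $x>0$, Markov's inequality with $t=\pm x/(288\,mn\,\omega^2)$ then gives
\[
\mathbb{P}\Big(\Big|\sum_jD_j\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{576\,mn\,\omega^2}\Big).
\]
Take $x=24\omega L$, where $L=\{mn\log(4/\delta)\}^{1/2}\ge1$. By \eqref{eq:D}, with probability at least $1-\delta$ we have $mn|\bar\Delta|\le24\omega L+8\omega\le32\omega L$. Divide by $mn=\upsilon M$.
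\end{proof}

\subsection{Comparison with the original constants}\label{app:constants}

In \cite{brsnis}, $\chi$ is denoted by $\kappa[\pi,\lambda]$, and the bounds are expressed through $\tau=\lceil-\log4/\log\kappa_N\rceil\ge1$ and
\begin{gather*}
\varsigma^{bias}=4(\chi+1+\omega),\qquad
\varsigma_i^{cov}=\varsigma^{bias}(\varsigma_i^{mse})^{1/2},\\
\varsigma_0^{mse}=4\chi,\qquad
\varsigma_1^{mse}=4\{\chi+(1+\omega)^2\},\qquad
\varsigma_2^{mse}=4(1+\omega)^2,\\
\zeta^{mse}=\big(\varsigma_1^{mse}+\tfrac83\tau\varsigma_0^{cov}\big)
+\tfrac83\tau\varsigma_1^{cov}\,n^{-1/4}
+\big(\varsigma_2^{mse}+\tfrac83\tau\varsigma_2^{cov}\big)n^{-1}.
\end{gather*}
These satisfy $\varsigma^{bias}\ge4\omega$, $\varsigma_1^{mse}\ge8\omega\sqrt\chi$, $\varsigma_0^{cov}\ge8\omega\sqrt\chi$ and $\varsigma_1^{cov}\ge8\omega^2$. In particular, $\zeta^{mse}\ge24\omega\sqrt\chi+20\omega^2n^{-1/2}$. Also $\kappa_N\le4^{-1/\tau}$.

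In each line below, the first expression is our bound and the last is the original one. For Theorem~\ref{thm:one} and \cite[Theorem~3]{brsnis},
\begin{align*}
\text{(i)}\quad&2\kappa_N^k\le\varsigma^{bias}n^{-1}\kappa_N^{k-1},\\
\text{(ii)}\quad&\sigma_N^2=4\chi n^{-1}+8\omega\sqrt\chi\,n^{-3/2}+4\omega^2n^{-2}\le\sum_{i=0}^2\varsigma_i^{mse}n^{-1-i/2},\\
\text{(iii)}\quad&2\kappa_N^\ell\sigma_N\le\kappa_N^{\ell-1}\sum_{i=0}^2\varsigma_i^{cov}n^{-3/2-i/4}\le\kappa_N^{\ell-1}\sum_{i=0}^2\varsigma_i^{cov}n^{-(3-i/2)/2},
\end{align*}
where (iii) uses (i), (ii) and subadditivity of the square root. For Theorem~\ref{thm:two} and \cite[Theorem~4]{brsnis},
\begin{align*}
\text{(i)}\quad&4\omega(\upsilon M)^{-1}\kappa_N^{k_0}\le\tfrac43\tau\varsigma^{bias}(\upsilon M)^{-1}4^{-k_0/\tau},\\
\text{(ii)}\quad&(\upsilon M)^{-1}\{4\chi+24\omega\sqrt{\chi/n}+20\omega^2/n\}\le4\chi(\upsilon M)^{-1}+\zeta^{mse}(\upsilon M)^{-1}n^{-1/2},\\
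\text{(iii)}\quad&32\,\omega(\upsilon M)^{-1/2}\{\log(4/\delta)\}^{1/2}\le664\,\omega(\upsilon M)^{-1/2}\{\log(4/\delta)\}^{1/2}.
\end{align*}
Both theorems of \cite{brsnis} therefore follow as stated.

\end{document}
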